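# The Optimal Spectral Threshold of Exact SIS Epidemics at Small Infection Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-time SIS epidemic on an undirected graph with $n$ nodes is known to mix in $O(\log n)$ steps when $\lambda_{\max}(A)<\delta/\beta$, where $\beta$ and $\delta$ are the infection and recovery probabilities. We determine how far this condition can be relaxed on unweighted graphs when $\beta/\delta$ is small. For every integer $d$ above an absolute constant, the chain mixes in $O(\log n)$ steps on *every* graph with $\lambda_{\max}(A)\le d$ whenever $\beta$ is below the critical value of the infinite $d$-regular tree. Above that value, some of these graphs need exponential time. No assumption is made on the degrees. For all sufficiently small $\beta/\delta$, the supremum of the spectral radii that guarantee logarithmic mixing is
$$\frac{\delta}{\beta}+\frac{2(1-\delta)^2}{2-\delta}+O\!\left(\frac{\beta}{\delta}\right).$$
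The extinction result extends to the continuous-time contact process. It also gives sufficient conditions, not claimed to be optimal, for the immune-admitting, SIRS and SIV models.

## 1 Introduction

Since the work of Kermack and McKendrick [1], a central aim of epidemic modeling has been to locate the threshold below which an infection disappears. In the networked SIS (susceptible-infected-susceptible) model, an infected node transmits along each of its edges with probability $\beta$ per step and recovers with probability $\delta$. The resulting Markov chain has $2^n$ states and is eventually absorbed. The question is whether this takes logarithmic time or much longer.

The standard answer involves the largest eigenvalue of the adjacency matrix $A$. The condition $\beta\lambda_{\max}(A)<\delta$ arose from a mean-field approximation [2]. It was shown to imply fast extinction by Ganesh, Massoulié and Towsley [3] in continuous time. Azizan Ruhi, Ahn and Hassibi [4] give the discrete-time result for the SIS, SIRS and SIV chains. They obtain it from a linear bound on the marginal probabilities, and point out that an improvement requires joint probabilities of several nodes. Bounds using pairs were developed in [5], [6]. These give eigenvalue conditions for larger matrices that depend on the graph, and they do not identify the best condition in terms of $\lambda_{\max}(A)$.

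A sharp answer is known, in continuous time, when the spectral radius is replaced by the maximum degree. Lalley and Su [7] and Mourrat and Valesin [8] showed that random $d$-regular graphs pass from logarithmic to exponential extinction time at the critical value of the $d$-regular tree [9]. The extinction argument of [8] applies to every graph with degrees at most $d$, because its universal cover is a subtree of the regular tree. A graph with $\lambda_{\max}(A)\le d$ can have degrees as large as $d^2$, so no such inclusion is available.

We show that the regular tree is nevertheless the worst case. To our knowledge, the following results are new. They concern simple undirected graphs.

1. For every sufficiently large integer $d$, the critical value of the $d$-regular tree is a lower bound on the epidemic threshold of all graphs with $\lambda_{\max}(A)\le d$. This holds in discrete time (Theorem 2.7) and in continuous time (Corollary 2.11).
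2. For small $\beta/\delta$, the condition $\lambda_{\max}(A)<\delta/\beta$ can be improved by the additive constant $2(1-\delta)^2/(2-\delta)$ and by no more, up to an error $O(\beta/\delta)$ (Theorem 2.9).

The bound in the first item is attained (Theorem 2.8). This is the discrete-time counterpart of the survival results in [7], [8]. We follow their approach, and extend it to the irregular graphs needed for the second item.

Our method keeps joint probabilities of all orders and eliminates them exactly on the universal cover. What remains is the linear model plus a correction indexed by finite trees. This step is in the spirit of the lace expansion [10], and its convergence proof is modeled on the Kirkwood–Salsburg method [11]. In the continuous-time limit, the first correction reproduces the pair approximation of [12]. The main new step is an inequality that controls all the remaining corrections in terms of the spectral radius.

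Section 2 treats the SIS model, Section 3 treats the models with immunity, and Section 4 concludes. The equations defining the models are boxed, and all proofs are in the appendix.

## 2 SIS Epidemics

### 2.1 Model Description

#### 2.1.1 Exact Markov Chain Model

Let $G$ be a simple undirected graph with $n$ nodes, and let $N_i$ be the set of neighbors of $i$. Fix $\delta\in(0,1]$ and write
$$\alpha=1-\delta,\qquad b=\beta/\delta .$$
We identify a state $X\in\{0,1\}^n$ with its set of infected nodes. As in [4], the nodes are updated independently given the current state, with
$$\boxed{\ \mathbb P(\xi_i(t+1)=1\mid \xi(t)=X)=1-(1-\alpha X_i)\prod_{j\in N_i}(1-\beta X_j).\ }\tag{2.1}$$

Equivalently, at each step every node has an arrow to itself with probability $\alpha$ and an arrow to each neighbor with probability $\beta$, all independently, and the infection follows the arrows. The process is therefore monotone in $\beta$ and in the initial state. The process started from a set is the union of the processes started from its elements.

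The mixing time $t_{mix}(\epsilon)$ is the first $t$ at which $\mathbb P(\xi(t)\neq\emptyset)\le\epsilon$ for every initial state.

#### 2.1.2 Linear Model

Let $P_t(i,j)$ be the probability that $i$ is infected at time $t$ when $\xi(0)=\{j\}$. Reversing the arrows shows that $P_t$ is symmetric. For every initial state,
$$\mathbb P(\xi(t)\ne\emptyset)\le 1_n^TP_t1_n .\tag{2.2}$$
The linear model has the system matrix
$$\boxed{\ M=\alpha I_n+\beta A.\ }\tag{2.3}$$
The entrywise bound $P_t\le M^t$ gives the condition $\beta\lambda_{\max}(A)<\delta$.

#### 2.1.3 Tree Model

Run (2.1) on the infinite $d$-regular tree from one infected node, and set
$$\chi_t=\mathbb E|\xi(t)|,\qquad \chi=\sum_{t\ge0}\chi_t .$$
Let $\beta_c=\beta_c(d,\delta)$ be the infimum of the values of $\beta$ for which the infection survives forever with positive probability.

Throughout, $d\ge d_0$ is an integer, where $d_0$ is a sufficiently large absolute constant, and $\Delta=100d$. Constants denoted by $C$ or $C_i$, and those in error terms such as $O(1/d)$, are absolute. In particular, they do not depend on $\delta$.

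### 2.2 Analysis of the Corrected Linear Model

#### 2.2.1 Eliminating the Joint Probabilities

Write $X_U=\prod_{j\in U}X_j$. The right side of (2.1) equals
$$\sum_{\emptyset\ne U\subseteq N_i\cup\{i\}}(-1)^{|U|-1}\alpha^{\mathbb 1(i\in U)}\beta^{|U\setminus\{i\}|}X_U .\tag{2.4}$$

A *move* from a finite nonempty set $J$ is a choice of one such set $U_i$ for each $i\in J$. It leads to $J'=\bigcup_iU_i$, and its *weight* is the product of the corresponding coefficients in (2.4). It *uses* the edge $\{i,j\}$ once for each ordered pair $(i,j)$ with $j\in U_i\setminus\{i\}$.

By conditional independence, the probability that all of $J$ is infected at the next step is the weighted sum of $X_{J'}$ over the moves from $J$. Hence $P_t(i,j)$ is the total weight of the sequences of $t$ moves from $\{i\}$ to $\{j\}$, where weights multiply along a sequence.

An *excursion* is a sequence of at least two moves from a singleton to a singleton, in which every intermediate set has at least two elements. For a finite tree $F$ and nodes $u,v\in F$, define
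$$w_F(u,v)=-\sum s^{\text{number of moves}}\cdot\text{weight},$$
where the sum is over the excursions in $F$ from $\{u\}$ to $\{v\}$ that use every edge of $F$.

An *immersion* of $F$ in $G$ is a graph homomorphism that is injective on the neighbors of each node. For a graph $G$ with degrees at most $\Delta$, define
$$R_G(s)_{ij}=\sum_F\frac1{|\mathrm{Aut}\,F|}\sum_{u,v\in F}w_F(u,v)\,\#\{\text{immersions }\varphi:\ \varphi(u)=i,\ \varphi(v)=j\}.\tag{2.5}$$
Here $F$ ranges over the isomorphism types of trees with at least one edge and degrees at most $\Delta$. Put
$$\omega(s)=\frac{s^2}{1-e^{-\delta}s}.$$

**Lemma 2.1.** *Let $\beta$ and $s$ be complex, with $|\beta|\le4\delta/d$ and $|s|\le e^{\delta/2}$. If $F$ has $m$ edges and degrees at most $\Delta$, the absolute values of the terms of $w_F(u,v)$ sum to at most*
$$\delta^2\omega(|s|)\,(55|b|)^{2m}\prod_{y\in F}\deg_F(y)!\,.$$
*Moreover, the trees with $m$ edges contribute at most $\delta^2\omega(|s|)(C|b|^2d)^m$ in absolute value to any row of $R_G(s)$.*

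Thus (2.5) converges and is analytic in the interior of this range. If $G$ is $d$-regular, the number of immersions that send a given node of $F$ to a given node of $G$ is
$$n_F=d\prod_{y\in F}\ \prod_{k=1}^{\deg_F(y)-1}(d-k).$$
All rows of $R_G(s)$ then have the same sum $r(s)$, which does not depend on $G$. We set
$$h(s)=1-s(\alpha+\beta d)+r(s).$$

For an arbitrary graph $G$, let $G'$ be a spanning subgraph that is maximal subject to having degrees at most $\Delta$. The corrected linear model is
$$\boxed{\ H(s)=I_n-sM+R_{G'}(s),\ }\tag{2.6}$$
where $M$ is the matrix of the whole graph $G$.

**Lemma 2.2.** *The coefficient of $s^t$ in $H(s)^{-1}$ is entrywise at least $P_t$. If $G'=G$, this coefficient is symmetric, and its $i$-th row sum is $\mathbb E|\xi(t)|$ for the process on the universal cover of $G$ started from a lift of $i$. In particular, as power series,*
$$h(s)\sum_t\chi_ts^t=1.\tag{2.7}$$

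#### 2.2.2 Comparison with the Regular Tree

Suppose that $\lambda_{\max}(A)\le d$, and let $A'$ be the adjacency matrix of $G'$. For $x\in\mathbb R^n$ define
$$E=\sum_{\{i,j\}\in G'}(x_i-x_j)^2,\qquad Q=d\|x\|^2-x^TA'x .$$
Both quantities are nonnegative. The next lemma shows that they control the deviation of every weighted tree count from its value on a regular graph.

**Lemma 2.3.** *If $F$ has $m\ge1$ edges and degrees at most $\Delta$, then for all $u,v\in F$,*
$$\Big|\sum_{\varphi}x_{\varphi(u)}x_{\varphi(v)}-n_F\|x\|^2\Big|\le Cm^4\Delta^{m-1}(E+Q),$$
*where $\varphi$ ranges over the immersions of $F$ in $G'$.*

It matters that the error is linear in $E+Q$. The two smallest trees contribute a positive multiple of $E$ to $x^TH(s)x$. Together with the linear model, this absorbs the errors from all other trees.

**Proposition 2.4.** *If $\lambda_{\max}(A)\le d$, $0\le\beta\le2\delta/d$ and $0\le s\le e^{\delta/4}$, then for every $x\in\mathbb R^n$,*
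$$x^TH(s)x\ge\Big[h(s)+\Big(1-\frac{C_1}d\Big)s\beta\big(d-\lambda_{\max}(A)\big)\Big]\|x\|^2 .$$

#### 2.2.3 The Critical Value

An $N$-*lift* of a graph $G_0$ replaces each node by $N$ copies and each edge by a perfect matching between the corresponding copies. It has the same spectral radius as $G_0$.

**Lemma 2.5.** *Let $G_0$ be a finite connected graph with minimum degree at least $3$ that contains cycles of lengths $3$ and $4$. Suppose that $\mathbb E|\xi(t)|$ is unbounded for the process on its universal cover, started from some node. Then the process on the cover survives with positive probability from some node. Moreover, for all large $N$ there is a connected $N$-lift of $G_0$ with $t_{mix}(1/4)\ge e^{cN}$, where $c=c(G_0,\beta,\delta)>0$.*

Define
$$a(\delta)=\frac{2(1-\delta)^2}{2-\delta}.$$

**Proposition 2.6.** *The critical value $\beta_c$ is the unique $\beta\in[0,2\delta/d]$ at which $h(1)=0$, and*
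$$\frac{\delta}{\beta_c}=d-a(\delta)+O(1/d).$$
*For $\beta<\beta_c$ we have $\chi=1/h(1)<\infty$. For $\beta\ge\beta_c$ we have $\chi=\infty$, and for $\beta>\beta_c$ the sequence $\chi_t$ is unbounded.*

### 2.3 Analysis of the Exact Markov Chain

#### 2.3.1 Epidemic Extinction: $\beta<\beta_c$

The following is our main result.

**Theorem 2.7.** *Let $d\ge d_0$ be an integer, $\delta\in(0,1]$ and $\beta<\beta_c(d,\delta)$. On every graph with $\lambda_{\max}(A)\le d$,*
$$\Big\|\sum_{t\ge0}P_t\Big\|\le\chi\qquad\text{and}\qquad t_{mix}(\epsilon)\le5\chi\log\Big(1+\frac n\epsilon\Big).$$

Here $\|\cdot\|$ is the spectral norm. The finite constant $\chi$ is the expected total infected time on the regular tree, so it does not depend on the graph.

#### 2.3.2 Epidemic Spread: $\beta>\beta_c$

The range of $\beta$ in Theorem 2.7 cannot be extended past $\beta_c$.

**Theorem 2.8.** *Let $d\ge d_0$ be an integer, $\delta\in(0,1]$ and $\beta>\beta_c(d,\delta)$. There are arbitrarily large connected graphs with $\lambda_{\max}(A)=d$ and $t_{mix}(1/4)\ge e^{cn}$, where $c=c(d,\beta,\delta)>0$.*

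#### 2.3.3 Noninteger Spectral Radius

Between consecutive integers there is no regular tree to compare with. We obtain matching bounds up to an error that vanishes with $\beta/\delta$.

**Theorem 2.9.** *There is an absolute constant $C_2$ such that the following holds for $\delta\in(0,1]$, $0<\beta\le\delta/C_2$ and $L=\delta/\beta+a(\delta)$.*

*a) Every graph with $\lambda_{\max}(A)\le L-C_2\beta/\delta$ has $t_{mix}(\epsilon)\le5\delta\beta^{-2}\log(1+n/\epsilon)$.*

*b) There are arbitrarily large connected graphs with $\lambda_{\max}(A)\le L+C_2\beta/\delta$ and $t_{mix}(1/4)\ge e^{cn}$, where $c=c(\beta,\delta)>0$.*

The gain $a(\delta)$ decreases from $1$ in the continuous-time limit to $0$ at $\delta=1$. Part b) limits every condition stated in terms of $\lambda_{\max}(A)$, whatever order of joint probabilities is used to derive it.

### 2.4 Generalized Contact Model

The model of [4] also allows symmetric edge weights $W_{ij}\in[0,1]$, with transmission probabilities $\beta W_{ij}$. In that generality no gain is possible.

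**Corollary 2.10.** *If $\lambda>\delta/\beta$, there are arbitrarily large connected weighted graphs with $\lambda_{\max}(W)=\lambda$ whose mixing time is exponential in $n$.*

### 2.5 Continuous-Time Model

Because $d_0$ does not depend on $\delta$, we can let $\delta\to0$.

**Corollary 2.11.** *Let $d\ge d_0$ be an integer. Consider the contact process with recovery rate $1$ and an infection rate $b$ below the critical rate for global survival on the $d$-regular tree. There is $K=K(b,d)$ such that, on every graph with $\lambda_{\max}(A)\le d$, the process is extinct by time $K\log(1+n/\epsilon)$ with probability at least $1-\epsilon$.*

By [7], [8], this fails above the critical rate.

## 3 Immune-Admitting, SIRS and SIV Epidemics

### 3.1 Model Description

In the remaining models of [4], an infected node stays infected with probability exactly $1-\delta$. A susceptible node with $m$ infected neighbors becomes infected with probability
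$$\boxed{\ \sigma\big(1-(1-\beta)^m\big).\ }\tag{3.1}$$

In the immune-admitting model, a node that recovers becomes susceptible. In the SIRS and SIV models it becomes immune, and it loses immunity with probability $\gamma$ per step. In the SIV models, susceptible nodes are also vaccinated with probability $\theta$. We have $\sigma=1-\theta$ in the vaccination-dominant model and $\sigma=1$ in the others. We assume $\gamma>0$ for SIRS and $0<\gamma+\theta<2$ for SIV.

### 3.2 Analysis of the Exact Markov Chain

**Corollary 3.1.** *Let $d\ge d_0$ be an integer, and fix rates with $\sigma\beta<\beta_c(d,\delta)$. Each of these chains has mixing time $O(\log n)$, uniformly over graphs with $\lambda_{\max}(A)\le d$.*

For fixed $\delta<1$ and large $d$, this improves on the condition $\sigma\beta d<\delta$ of [4]. We do not claim that it is optimal for these models.

## 4 Summary and Conclusions

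Among unweighted undirected graphs with spectral radius at most a large integer $d$, the smallest SIS threshold is exactly that of the $d$-regular tree. For small $\beta/\delta$, the linear model therefore underestimates the admissible spectral radius by $2(1-\delta)^2/(2-\delta)+O(\beta/\delta)$. Once arbitrary edge weights are allowed, the linear condition is optimal.

Two questions remain. Our constant $d_0$ is large and we have not optimized it, so we do not know whether Theorem 2.7 holds for every $d\ge3$. The optimal spectral condition for the models with immunity is also open. Those chains lack the monotonicity that we use to pass to the universal cover.

## Appendix

We use repeatedly that $1-e^{-\delta}|s|\ge\delta/3$ when $|s|\le e^{\delta/2}$.

**Proof of Lemma 2.1.**

*Step 1: no edge is used exactly once.* Suppose an excursion uses $e=\{i,j\}$ exactly once, in a move from $J$ to $J'$ with $j\in U_i$. All sets before that move lie on the side of $e$ containing $i$. Afterwards, any side of $e$ that meets $J'$ meets every later set, because the chosen sets are nonempty and $e$ is not used again.

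The last set is a singleton, so $J'$ lies entirely on the side of $j$. This forces $J=\{i\}$ and $J'=\{j\}$. An excursion contains no move between two singletons, which is a contradiction.

*Step 2: a majorant.* Put $\varepsilon=\delta/20$. For an edge $e=\{i,j\}$ of $F$, let
$$z_e=\max(\deg_F i,\deg_Fj)^{-1/2},$$
so that $\sum_{e\ni i}z_e^2\le1$ for every $i$. Define the *modified weight* of a move by dropping its sign and replacing $\beta$ by $\varepsilon z_e$ for each use of $e$. Let $\langle J\rangle$ be the smallest subtree containing $J$, and let $z(J)=\prod_{e\in\langle J\rangle}z_e$. We claim that for $|J|\ge2$,
$$\sum_{\text{moves from }J}(\text{modified weight})\,z(J')\le e^{-\delta}z(J).\tag{A.1}$$

Call an edge at $i\in J$ *inner* if it lies in $\langle J\rangle$, and *outer* otherwise. Let $k_i$ be the number of inner edges at $i$. All leaves of $\langle J\rangle$ belong to $J$, and $\deg-2$ sums to $-2$ over a tree. Hence
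$$\sum_{i\in J}k_i\le2|J|.\tag{A.2}$$

The tree $\langle J\cup J'\rangle$ consists of $\langle J\rangle$ and the chosen outer edges, which are all distinct. It also consists of $\langle J'\rangle$ and, for each $i\in J$ outside $\langle J'\rangle$, one edge chosen by $i$. That edge is inner. Indeed, if $i$ chooses an outer edge $\{i,j\}$, then $i$ lies on the path from $j$ to $U_{i'}$ for any other $i'\in J$, and so $i\in\langle J'\rangle$.

Since $z_e\le1$, the ratio $z(J')/z(J)$ is at most the product of $z_e$ over the uses of outer edges and of $z_e^{-1}$ over the uses of inner edges. Each use of an inner edge thus costs $\varepsilon$, and each use of an outer edge costs $\varepsilon z_e^2$. With $y_i=\varepsilon(k_i+1)$, the sum over $U_i$ is at most
$$\alpha+2(e^{y_i}-1)\le(\alpha+2y_i)e^{y_i}.$$
By (A.2) and the inequality of arithmetic and geometric means, the product over $i\in J$ is at most
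$$\big((\alpha+6\varepsilon)e^{3\varepsilon}\big)^{|J|}\le e^{(-\delta+9\varepsilon)|J|}\le e^{-\delta}.$$
This proves (A.1).

For the first move of an excursion, $\langle J'\rangle$ consists of the chosen edges, so the sum of (modified weight)$\cdot z(J')$ is at most $2(e^\varepsilon-1)\le3\varepsilon$. For the last move, from $J$ to $\{v\}$, the tree $\langle J\rangle$ consists of the edges used, so the modified weight is at most $\varepsilon z(J)$. The modified weights of all excursions from $\{u\}$ to $\{v\}$, with their powers of $|s|$, therefore sum to at most
$$3\varepsilon^2\sum_{t\ge2}|s|^te^{-\delta(t-2)}\le\delta^2\omega(|s|).$$

For large $d$ we have $|\beta|\le\varepsilon z_e$ for every $e$. By Step 1, the absolute weight of an excursion that uses all edges is at most its modified weight times
$$\prod_e\Big(\frac{|\beta|}{\varepsilon z_e}\Big)^2\le(20|b|)^{2m}\prod_y\deg_F(y)^{\deg_F(y)}\le(55|b|)^{2m}\prod_y\deg_F(y)!\,.$$
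The last inequality uses $k^k\le e^kk!$. This proves the first assertion.

*Step 3: summing over trees.* There are $(m-1)!/\prod_y(d_y-1)!$ labeled trees on $m+1$ nodes with degrees $(d_y)$, and there are at most $4^m$ degree sequences. Also $\prod_yd_y\le2^{m+1}$. Hence
$$\sum_{F\text{ with }m\text{ edges}}\frac{\prod_y\deg_F(y)!}{|\mathrm{Aut}\,F|}\le2\cdot8^m.\tag{A.3}$$
There are $(m+1)^2$ pairs $(u,v)$, and at most $\Delta^m$ immersions with $\varphi(u)$ prescribed. The second assertion follows. $\blacksquare$

**Proof of Lemma 2.2.** Let $T$ be the universal cover of $G'$, taken componentwise. Cut each sequence of moves in $T$ at its singletons. The pieces are single moves and excursions, so as formal power series
$$\sum_ts^tP_t^{(T)}=(I-sM^{(T)}+R^{(T)}(s))^{-1},$$
where $-R^{(T)}$ is the generating function of the excursions. Every coefficient is a finite sum.

These matrices are invariant under covering transformations. For such a matrix $K$, let $\bar K(i,j)$ be the sum of $K(\tilde i,\tilde j)$ over the lifts $\tilde j$ of $j$, with a lift $\tilde i$ fixed. Fixing $\tilde j$ and summing over $\tilde i$ gives the same value. This operation respects products and symmetry.

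The edges used by an excursion form a subtree of $T$. Embeddings of $F$ in $T$ that send $u$ to $\tilde i$ correspond bijectively to immersions in $G'$ that send $u$ to $i$. Thus $\bar R^{(T)}=R_{G'}$, and
$$\bar P(s):=\sum_ts^t\bar P_t^{(T)}=\big(I_n-s(\alpha I_n+\beta A')+R_{G'}(s)\big)^{-1}.$$
This proves the assertions for $G'=G$. Taking row sums for the complete graph $K_{d+1}$ gives (2.7).

Next, couple the processes on $G'$ and $T$ as follows. For each infected node of $G'$, keep one infected lift, and let the node use the outgoing arrows of that lift. The resulting process on $G'$ has the correct law, and each node it infects again has an infected lift. Hence $P_t^{(G')}\le\bar P_t^{(T)}$.

Finally, take a union bound over the times and edges at which an infection path in $G$ uses an edge outside $G'$. The pieces of the path occupy disjoint time intervals, so they are independent. It follows that $\sum_ts^tP_t$ is bounded coefficientwise by
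$$\sum_{k\ge0}\bar P(s)\big(s\beta(A-A')\bar P(s)\big)^k=H(s)^{-1}.\qquad\blacksquare$$

**Proof of Lemma 2.3.** Let $\eta_i=\deg_{G'}(i)-d$ and $Z=E+Q$, so that $|\eta_i|\le\Delta$. If $\mathcal L$ is the Laplacian of $G'$, then $\mathrm{diag}(\eta)=\mathcal L-(dI_n-A')$. The matrices $\mathcal L$ and $dI_n-A'$ are positive semidefinite, with norms at most $2\Delta$ and $2d$. Therefore
$$\sum_ix_i^2\eta_i=E-Q,\qquad\sum_ix_i^2\eta_i^2\le4\Delta E+4dQ\le4\Delta Z.\tag{A.4}$$

Inside sums over immersions, abbreviate $x_{\varphi(u)}$ to $x_u$ and $\eta_{\varphi(u)}$ to $\eta_u$. Consider any tree with $j$ edges, and nodes $u,v,y$ of it. Applying Cauchy–Schwarz along the path from $u$ to $v$ gives
$$\sum_\varphi(x_u-x_v)^2\le2j^2\Delta^{j-1}E.\tag{A.5}$$
We also have the pointwise bounds
$$x_u^2\eta_v^2\le2x_v^2\eta_v^2+2\Delta^2(x_u-x_v)^2,$$
$$|x_u^2-x_v^2|\,|\eta_v|\le2\Delta(x_u-x_v)^2+x_v^2\eta_v^2/\Delta .$$
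Combining these with (A.4), (A.5) and $2|\eta_v\eta_y|\le\eta_v^2+\eta_y^2$ gives
$$\sum_\varphi x_u^2|\eta_v\eta_y|\le C(j+1)^2\Delta^{j+1}Z,\tag{A.6}$$
$$\sum_\varphi|x_u^2-x_v^2|\,|\eta_v|\le C(j+1)^2\Delta^jZ.\tag{A.7}$$

Build $F$ through subtrees $\{u\}=F_0\subset\dots\subset F_m=F$, where $F_{j+1}$ attaches a leaf to a node $v_j$ that has degree $k_j$ in $F_j$. An immersion of $F_j$ has exactly $(d-k_j)+\eta_{v_j}$ extensions to $F_{j+1}$. Since $\prod_j(d-k_j)=n_F$, every function $f$ on the nodes of $G'$ satisfies
$$\sum_{\varphi:F\to G'}f_u=n_F\sum_if_i+\sum_{j=0}^{m-1}g_j\sum_{\varphi:F_j\to G'}f_u\,\eta_{v_j},\tag{A.8}$$
where $g_j=\prod_{l>j}(d-k_l)$ and $|g_j|\le\Delta^{m-1-j}$.

First apply (A.8) with $f_i=x_i^2\eta_i$ and root $v$. By (A.4) and (A.6),
$$\Big|\sum_\varphi x_v^2\eta_v\Big|\le C(m+1)^3\Delta^mZ .$$
By (A.7), the same bound holds for $|\sum_\varphi x_u^2\eta_v|$, with a larger $C$. This is valid for every tree with degrees at most $\Delta$, including a single node.

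Now apply (A.8) with $f_i=x_i^2$, and use the last bound on each $F_j$. We obtain
$$\Big|\sum_\varphi x_u^2-n_F\|x\|^2\Big|\le Cm^4\Delta^{m-1}Z.$$
The lemma follows from (A.5) and $2x_ux_v=x_u^2+x_v^2-(x_u-x_v)^2$. $\blacksquare$

**Proof of Proposition 2.4.** We estimate the contribution of each tree to
$$D=x^TR_{G'}(s)x-r(s)\|x\|^2 .$$
Write $\omega=\omega(s)$.

*Step 1: one edge.* The move from either endpoint to the pair has weight $-\alpha\beta$. The move from the pair to either endpoint has weight $\alpha\beta$. The moves from the pair to itself have total weight
$$\kappa=(\alpha+\delta\beta)^2-2\alpha\beta=\alpha^2(1-2\beta)+\delta^2\beta^2 .$$
So all four entries of $w_F$ equal
$$p=\frac{\alpha^2\beta^2s^2}{1-\kappa s}.\tag{A.9}$$
Since $0\le\kappa\le e^{-\delta}$ and $1-\kappa\le3\delta$, we have $\alpha^2\beta^2\omega/C\le p\le\beta^2\omega$. This tree contributes
$$p\sum_{\{i,j\}\in G'}(x_i+x_j)^2=p\,(2d\|x\|^2+E-2Q)$$
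to the quadratic form, and hence $p(E-2Q)$ to $D$.

*Step 2: two edges.* Exactly one excursion on the path with two edges has no node choosing itself. It goes from the center to the two leaves and back, and it contributes $\beta^4s^2$ to $w_F$ at the center. By (A.4), its contribution to $D$ is
$$\frac{\beta^4s^2}2\sum_ix_i^2\big((2d-1)\eta_i+\eta_i^2\big)\ge\beta^4s^2\Big(d-\frac12\Big)(E-Q).$$

The other excursions on this tree contain a factor $\alpha$, and their terms have absolute sum at most $C\alpha\delta^2\omega b^4$. For $\alpha\ge1/2$ this is immediate from Lemma 2.1. For $\alpha<1/2$, each term is at most $2\alpha$ times its absolute value at $\alpha=1/2$. We then apply Lemma 2.1 with recovery probability $1/2$ and the same $\beta$ and $s$.

*Step 3: the remaining terms.* Put $\rho=p+\beta^4s^2(d-\frac12)$. The two explicit contributions above sum to at least $\rho(E-2Q)$. Considering the cases $\delta\ge1/2$ and $\delta<1/2$ separately gives
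$$\delta^2\omega(\alpha^2b^2+b^4d)/C\le\rho\le Cs\beta/d.\tag{A.10}$$
By Lemmas 2.1 and 2.3 and (A.3), all other contributions to $D$ have absolute sum at most
$$C\delta^2\omega\,(\alpha b^4d+b^6d^2)(E+Q).$$
Since $b\le2/d$,
$$\alpha b^4d\le\frac{b\sqrt d}2(\alpha^2b^2+b^4d)\le\frac{\alpha^2b^2+b^4d}{\sqrt d},\qquad b^6d^2\le\frac4d\,b^4d .$$
The error is therefore at most $Cd^{-1/2}\rho(E+Q)$. For large $d$ we conclude that
$$D\ge\rho\,(E/2-3Q).\tag{A.11}$$

*Step 4: the edges outside $G'$.* Let $Q_G=d\|x\|^2-x^TAx\ge0$. Let $y_i=|x_i|$, and let $y^*$ be the restriction of $y$ to the nodes of degree $\Delta$ in $G'$. By maximality, every edge outside $G'$ meets such a node. Also $\|(dI_n-A)y\|^2\le2d\,y^T(dI_n-A)y\le2dQ_G$. Hence
$$Q-Q_G\le2(y^*)^TAy\le2d\|y^*\|^2+2\|y^*\|\sqrt{2dQ_G}\le3d\|y^*\|^2+2Q_G .$$
By (A.4), $(99d)^2\|y^*\|^2\le400d(E+Q)$, so $3d\|y^*\|^2\le(E+Q)/8$. It follows that $7Q\le24Q_G+E$, and (A.11) gives $D\ge-11\rho Q_G$. Therefore
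$$x^TH(s)x=h(s)\|x\|^2+s\beta Q_G+D\ge h(s)\|x\|^2+(s\beta-11\rho)Q_G .$$
To finish, use (A.10) and $Q_G\ge(d-\lambda_{\max}(A))\|x\|^2$. $\blacksquare$

**Proof of Lemma 2.5.** The use of disjoint branches follows [13], [7], [8]. Constants in this proof may depend on $G_0$, $\beta$ and $\delta$.

*Step 1: growth on the cover.* The *branch* of a directed edge of the cover is the component containing its head after the edge is deleted. By hypothesis, there is a directed edge $e_0$ such that, starting from its tail, the expected number of infected nodes in its branch is unbounded in time.

The non-backtracking matrix of a finite connected graph with minimum degree at least $3$ is irreducible [14]. The cycles of lengths $3$ and $4$ make it aperiodic. So there is $\ell$ such that every branch contains a copy of the branch of $e_0$, whose tail is at distance exactly $\ell$ from the original tail. The infection covers this distance in $\ell$ steps with probability $\beta^\ell$. We can therefore fix $t$ so that every branch contains at least $4$ infected nodes in expectation at time $t$, starting from its tail.

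For a finite set $X$, the branches of the outer edges at $X$ are disjoint. By (A.2) there are at least $|X|$ of them. Hence $\mathbb E|\xi(t)|\ge4|X|$ when $\xi(0)=X$.

Let $B$ bound the size of a ball of radius $t$. The variable $|\xi(t)|$ depends on the arrows leaving at most $B|X|$ nodes, and changing the arrows of one node changes it by at most $B$. By the bounded differences inequality, on the cover or on any lift,
$$\mathbb E|\xi(t)|\ge3|X|\quad\Longrightarrow\quad\mathbb P(|\xi(t)|<2|X|)\le e^{-2|X|/B^3}.\tag{A.12}$$
On the cover, a large set thus keeps doubling with positive probability. So the process started from one of its nodes survives with positive probability.

*Step 2: a locally sparse lift.* Choose the matchings of an $N$-lift independently and uniformly. Fix a small $\nu>0$ and a large integer $g$. With probability tending to one, the lift has the following three properties.

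First, it is connected, as holds for random lifts of any connected simple graph with minimum degree at least $3$ [15].

Second, it has at most $\sqrt n$ cycles shorter than $g$, because their expected number is bounded.

Third, for some $c_0>0$, every set of $v\le c_0n$ nodes spans at most $(1+\nu)v$ edges. To see this, let $d_*$ be the maximum degree. Choosing the set and the half-edges that land inside it bounds the failure probability by
$$\sum_{1\le v\le c_0n}\Big(\frac{en}v\Big)^v2^{d_*v}\Big(\frac{2v}N\Big)^{(1+\nu)v},$$
which tends to zero when $c_0$ is small. Fix a lift with these properties.

*Step 3: growth on the lift.* Let $|X|=k=\lfloor c_0n/B\rfloor$, and consider the subgraph induced on the nodes within distance $t$ of $X$. A component with $v$ nodes can be made a tree by deleting at most $\nu v+1$ edges. A component containing a cycle either has at least $g$ nodes or contains a short cycle. So deleting at most $(\nu+1/g)Bk+\sqrt n$ edges leaves a forest.

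For suitable $\nu$ and $g$ and large $n$, at least $3k/4$ nodes of $X$ are at distance more than $t$ from every deleted edge. The forest embeds in the cover, and up to time $t$ the process started from these nodes is the same as on the cover. Thus $\mathbb E|\xi(t)|\ge3k$.

By (A.12) and monotonicity, a state with at least $k$ infected nodes leads to another such state after $t$ steps, except with probability at most $e^{-2k/B^3}$. A union bound over successive periods completes the proof. $\blacksquare$

**Proof of Proposition 2.6.** Lemma 2.1 gives $|r(s)/s|\le C\delta/d$ on its complex domain. By Cauchy's estimates, for $0\le\beta\le2\delta/d$ and $0<s\le e^{\delta/4}$,
$$\frac{\partial h(1)}{\partial\beta}=-d+O(1),\qquad\frac{\partial}{\partial s}\frac{h(s)}s=-\frac1{s^2}+O(1/d).\tag{A.13}$$
So $h(1)$ decreases strictly from $\delta$ at $\beta=0$, and it has a unique zero $\beta^*$ in $[0,2\delta/d]$. At this zero, $bd=1+O(1/d)$.

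Whenever $bd=1+O(1/d)$, Lemma 2.1 and (A.9) at $s=1$ give
$$r(1)=2dp+O(\delta/d^2)=\beta\big(a(\delta)+O(1/d)\big),\tag{A.14}$$
since $1-\kappa=\delta(2-\delta)+O(\beta)$. Hence $\delta/\beta^*=d-a(\delta)+O(1/d)$.

We use Pringsheim's theorem: a power series with nonnegative coefficients and finite positive radius of convergence is singular at the positive real point of its circle of convergence.

If $\beta<\beta^*$, then $h>0$ on $[0,1]$ by (A.13). Pringsheim's theorem and (2.7) give $\chi=1/h(1)<\infty$, so the infection dies out.

If $\beta=\beta^*$, then (2.7) forces $\chi=\infty$.

If $\beta^*<\beta\le2\delta/d$, then $h$ vanishes somewhere in $(0,1)$, so $\chi_t$ is unbounded by (2.7). Monotonicity extends this to all $\beta>\beta^*$. Lemma 2.5 with $G_0=K_{d+1}$ then gives survival. Thus $\beta_c=\beta^*$. $\blacksquare$

**Proof of Theorem 2.7.** We prove a slightly more general statement. Suppose that $\beta\le2\delta/d$, $\lambda_{\max}(A)\le d$, and
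$$0<\zeta\le\min\Big\{\delta,\ h(1)+\Big(1-\frac{C_1}d\Big)\beta\big(d-\lambda_{\max}(A)\big)\Big\}.\tag{A.15}$$
Put $s_1=1+\zeta/4\le e^{\delta/4}$. By (A.13), $h(s)/s\ge h(1)-\zeta/2$ for $0<s\le s_1$. Proposition 2.4 then shows that $H(s)$ is invertible on $[0,s_1]$, with
$$\|H(1)^{-1}\|\le1/\zeta,\qquad\|H(s_1)^{-1}\|\le2/\zeta .$$

By Lemma 2.2, the Taylor coefficients of $H(s)^{-1}$ are nonnegative and dominate $P_t$. By Pringsheim's theorem, the Taylor series converges to $H(s)^{-1}$ on $[0,s_1]$. Hence
$$\Big\|\sum_tP_t\Big\|\le\frac1\zeta,\qquad\Big\|\sum_ts_1^tP_t\Big\|\le\frac2\zeta .$$
The survival probability is nonincreasing in time, so (2.2) gives
$$\mathbb P(\xi(t)\ne\emptyset)\,\frac{s_1^{t+1}-1}{s_1-1}\le\frac{2n}\zeta .$$
Since $s_1\ge e^{\zeta/5}$, we obtain
$$t_{mix}(\epsilon)\le\frac5\zeta\log\Big(1+\frac n\epsilon\Big).\tag{A.16}$$
For $\beta<\beta_c$, take $\zeta=h(1)=1/\chi$. $\blacksquare$

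**Proof of Theorem 2.8.** By Proposition 2.6, $\chi_t$ is unbounded. Apply Lemma 2.5 to $G_0=K_{d+1}$. $\blacksquare$

**Proof of Theorem 2.9.** a) Take $d=\lceil L\rceil$. For large $C_2$ we have $d\ge d_0$ and $bd=1+O(1/d)$. By (A.14), $h(1)=\beta(L-d+O(b))$. Since $d-\lambda_{\max}(A)\ge d-L+C_2b$, the second entry of the minimum in (A.15) is at least $\beta(C_2b/2-O(b))\ge\beta b$. Apply (A.16) with $\zeta=\beta b$.

b) Let $C_3$ be a large absolute constant, with $C_2$ much larger, and take $d=\lceil L+C_3b\rceil$. Let $G_0$ be $K_{d+1}$ with $k$ disjoint edges removed. Its average degree is $\bar d=d-2k/(d+1)$, and we choose $k$ so that
$$L+C_3b\le\bar d\le L+C_3b+2/d .$$
The Perron vector is constant on the $2k$ endpoints of the removed edges, and constant on the other nodes. Its eigenvalue $\lambda$ therefore satisfies $\lambda=d-2k/(\lambda+2)$. Since $\lambda\le d$, this gives $\lambda\le\bar d+1/d\le L+C_2b$.

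Here $G_0'=G_0$. Lemma 2.1 and (A.9) give, as in (A.14),
$$\frac{1_{d+1}^TH(1)1_{d+1}}{d+1}=\delta-\beta\bar d+2\bar dp+O(\delta/d^2)=\beta\big(L-\bar d+O(b)\big)<0$$
when $C_3$ is large. The matrix $H(s)$ is symmetric and $H(0)=I$, so $H(s)$ is singular for some $s\in(0,1)$. The Taylor coefficients of $H(s)^{-1}$ are therefore unbounded. By Lemma 2.2, the hypothesis of Lemma 2.5 holds, and the lifts of $G_0$ are the required graphs. $\blacksquare$

**Proof of Corollary 2.10.** Give every edge of a $d$-regular graph the weight $\lambda/d$. By Proposition 2.6, $d\beta_c(d,\delta)\to\delta$. So $\beta\lambda/d>\beta_c(d,\delta)$ for large $d$, and the $d$-regular graphs from the proof of Theorem 2.8 have exponential mixing time. $\blacksquare$

**Proof of Corollary 2.11.** Below the critical rate for global survival on a regular tree, the expected size of the contact process tends to zero ([13]; [16, Part I, Section 4]). Choose a time $u$ at which it is less than $1/2$.

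Set $\beta=b\delta$, give each step duration $\delta$, and let $\delta\to0$. On a finite graph, the chain (2.1) converges to the contact process. The expected sizes on the tree also converge. Indeed, infection paths crossing more than $\ell$ edges by time $u$ contribute at most $\sum_{k>\ell}(bdu)^k/k!$, uniformly in $\delta$.

Thus $\chi_{\lfloor u/\delta\rfloor}\le1/2$ for small $\delta$. The inequalities $\chi_{t+t'}\le\chi_t\chi_{t'}$ and $\chi_t\le(1+\beta d)^t$ then show that $\delta\chi$ stays bounded. By Proposition 2.6, $\beta<\beta_c$. Apply Theorem 2.7 and pass to the limit. $\blacksquare$

**Proof of Corollary 3.1.** By concavity, (3.1) is at most $1-(1-\sigma\beta)^m$. Since updates are conditionally independent, each chain can be coupled so that its infected set stays inside that of the SIS chain with infection probability $\sigma\beta$. By Theorem 2.7, the infection disappears within $O(\log n)$ steps with probability at least $1-\epsilon/2$.

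After that, the immune-admitting chain is absorbed. In the other models, the nodes follow independent two-state chains with second eigenvalue $1-\gamma-\theta\in(-1,1)$, where $\theta=0$ for SIRS. Their product is within $\epsilon/2$ of stationarity after another $O(\log n)$ steps. $\blacksquare$
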